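# A short convergence proof for a randomized steepest descent method on smooth strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the linear convergence theorem of Fábián et al. (2019) for steepest descent with gradient estimates. The objective has its Hessian between two positive multiples of the identity, line searches are exact, and the estimates are unbiased with bounded relative variance. The shortest earlier proofs known to us combine a bound on the expected decrease with the Polyak–Łojasiewicz inequality. The present proof needs neither, and consists of one chain of inequalities. A separate, longer argument improves the constant of the theorem to one that is best possible for a single step in dimension at least three.

**Keywords** Convex optimization · Stochastic gradient methods · Line search

## 1 Introduction

The subject of this paper is the problem

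$$\min\ f(z)\quad\text{subject to}\quad z\in\mathbb R^n, \tag{1}$$

where $f$ is smooth and strongly convex, and its gradient is available only through random estimates. At each iterate an estimate is drawn, and $f$ is minimized along the resulting line.

Fábián et al. (2019) use this method to generate columns in a scheme for probability maximization, where gradients cost much more than function values. Their main convergence result, Theorem 10, says that the expected optimality gap decreases geometrically. Their proof adapts the deterministic argument in Chapter 8.6 of Luenberger and Ye (2008).

The same estimate is known for fixed step lengths. Schmidt and Le Roux (2013) proved it under an almost sure growth condition on the estimates. Versions under moment conditions are Theorem 4.6 of Bottou et al. (2018) and Theorem 4 of Vaswani et al. (2019). An exact line search does at least as well as a fixed step, so these results imply the theorem, and their proofs are the simplest that we know. They first bound the expected decrease in terms of the squared gradient norm. They then bound this norm by the inequality of Polyak (1963). The same two ingredients appear in the recent analysis of line searches in random subspaces by Omiya et al. (2026).

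Our proof tests the line search against a step whose length is proportional to the distance from the minimizer. The closest earlier work is that of Stich et al. (2013), who used a trial step depending on the minimizer for search directions distributed uniformly on the sphere. Comparison with points on the segment leading to the minimizer is used by Nesterov (2013). Rescaling a step by the ratio of two curvature constants occurs in Karimireddy et al. (2018). These ideas are not ours. We combine them in a form that suits arbitrary unbiased estimates and loses nothing in the constant.

In Sect. 2 we prove the theorem under its original hypotheses, which are the following.

**Assumption 1** The function $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable, and $\alpha I\preceq\nabla^2f(z)\preceq\omega I$ holds for every $z$, with constants $0<\alpha\le\omega$.

By Taylor's theorem, we then have

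$$\frac\alpha2\|v\|^2\ \le\ f(z+v)-f(z)-\nabla f(z)^Tv\ \le\ \frac\omega2\|v\|^2\qquad(z,v\in\mathbb R^n). \tag{2}$$

Hence (1) has a unique solution $z^\star$, and the gradient vanishes only there. We write $\mathcal F=f(z^\star)$.

**Assumption 2** A starting point $z^0$ and a number $\sigma\ge0$ are given. For $l=0,1,\ldots$, the iterate $z^{l+1}$ minimizes $f$ over $\{z^l-tG^l\mid t\in\mathbb R\}$. The random vector $G^l$ satisfies

$$\mathrm E_l\big(G^l\big)=\nabla f(z^l),\qquad \mathrm E_l\big(\|G^l-\nabla f(z^l)\|^2\big)\le\sigma^2\|\nabla f(z^l)\|^2, \tag{3}$$

where $\mathrm E_l$ denotes expectation conditional on $G^0,\ldots,G^{l-1}$.

This covers the setting of Fábián et al. (2019), where an estimate with these two properties is generated independently at each iterate.

In Sect. 3 we determine how far the constant of the theorem can be improved under the same assumptions. Section 2 does not depend on that part. Section 4 discusses the scope of the results.

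## 2 Matching the trial step to the distance from the minimizer

**Theorem 3** (Fábián et al. 2019, Theorem 10) *Let Assumptions 1 and 2 hold. Then, for every $j\ge1$,*

$$\mathrm E\big[f(z^j)\big]-\mathcal F\ \le\ (1-\theta)^j\big(f(z^0)-\mathcal F\big)\qquad\text{with}\quad\theta=\frac{\alpha}{\omega(\sigma^2+1)}. \tag{4}$$

*Proof* Write $z=z^l$, $G=G^l$, $g=\nabla f(z)$ and $r=\|z-z^\star\|$. Choose $t\ge0$ such that $t\|g\|=\theta r$. (If $g=0$, then $r=0$, and we take $t=0$.) This $t$ depends only on $z$. Since $f(z^{l+1})\le f(z-tG)$, we have

$$\begin{aligned}
\mathrm E_l\big[f(z^{l+1})\big]-f(z)\ &\le\ -t\|g\|^2+\frac\omega2(\sigma^2+1)\,t^2\|g\|^2\\
&=\ \theta\Big(-r\|g\|+\frac\alpha2r^2\Big)\\
&\le\ \theta\big(\mathcal F-f(z)\big).
\end{aligned} \tag{5}$$

The first line is the upper bound in (2) with $v=-tG$, averaged using $\mathrm E_l(G)=g$ and $\mathrm E_l\|G\|^2=\|g\|^2+\mathrm E_l\|G-g\|^2\le(\sigma^2+1)\|g\|^2$. The second line substitutes $t\|g\|=\theta r$. The third is the lower bound in (2) with $v=z^\star-z$, together with $g^Tv\ge-r\|g\|$.

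Thus $\mathrm E_l[f(z^{l+1})]-\mathcal F\le(1-\theta)(f(z^l)-\mathcal F)$. Taking expectations and iterating gives (4). □

### 2.1 On earlier proofs

The proofs cited in Sect. 1 pass through two auxiliary inequalities:

$$\mathrm E_l\big[f(z^{l+1})\big]\le f(z)-\frac{\|g\|^2}{2\omega(\sigma^2+1)}\qquad\text{and}\qquad\|g\|^2\ge2\alpha\big(f(z)-\mathcal F\big). \tag{6}$$

The first comes from optimizing the step length in the averaged upper bound of (2). The second, the Polyak–Łojasiewicz inequality, comes from minimizing the lower bound of (2) over $\mathbb R^n$. The gradient norm is then eliminated between the two.

The chain (5) dispenses with both minimizations, with both inequalities in (6), and with the elimination. It uses the Cauchy–Schwarz inequality once instead. To see why this suffices, regard the two Taylor bounds as functions of a length $s$:

$$U(s)=-s\|g\|+\frac{\alpha}{2\theta}s^2,\qquad L(s)=-s\|g\|+\frac\alpha2s^2.$$

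Earlier proofs compute the minimum of each function and compare the results. But $U(\theta s)=\theta L(s)$ holds identically, so it is enough to evaluate at $s=r$.

The saving is modest, because the standard proof is itself short and both proofs start from (2). The standard proof also has advantages of its own. It applies to a fixed step length, and to nonconvex smooth functions satisfying the second inequality in (6). Our trial step involves the unknown point $z^\star$, which is admissible because the line search does at least as well as any trial step.

## 3 Finding the best constant

Let

$$\eta=\begin{cases}\dfrac{\alpha}{\alpha+\omega\sigma^2}&\text{if }\ \sigma^2\ge1-\alpha/\omega,\\[3mm] \dfrac{4\alpha\omega}{(\alpha+\omega+\omega\sigma^2)^2}&\text{if }\ \sigma^2\le1-\alpha/\omega.\end{cases} \tag{7}$$

The two expressions agree on the boundary, so $\eta$ is continuous in $\omega$.

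**Theorem 4** *Under Assumptions 1 and 2, the estimate (4) holds with $\eta$ in place of $\theta$. If $n\ge3$, no larger constant is valid for all functions and estimates satisfying these assumptions, even for $j=1$.*

The case $\sigma=0$ is the theorem of de Klerk et al. (2017), whose proof was found with computer assistance. Taylor et al. (2018) obtained the exact rates for fixed steps. Deterministic relative errors are treated by de Klerk et al. (2017) and by Uschmajew and Vandereycken (2022). We are not aware of an earlier statement of (7) for $\sigma>0$.

### 3.1 Estimates for a single step

We may assume $\alpha<\omega$. Indeed, Assumption 1 remains true when $\omega$ is increased, so the bound for $\alpha=\omega$ follows by continuity. After a translation, we may also assume $z^\star=0$ and $\mathcal F=0$.

Following a standard device, we subtract the quadratic part of $f$. Let $M=\omega-\alpha$ and $h(x)=f(x)-\frac\alpha2\|x\|^2$. The function $h$ is convex, with $h(0)=0$ and $\nabla h(0)=0$. By (2), all $x,v\in\mathbb R^n$ satisfy

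$$h(x+v)\le h(x)+\nabla h(x)^Tv+\frac M2\|v\|^2,\qquad\text{and in particular}\quad h(v)\le\frac M2\|v\|^2. \tag{8}$$

With $z$, $g$ and $G$ as in Sect. 2, let

$$p=\nabla h(z)=g-\alpha z\qquad\text{and}\qquad Q=\frac\omega M\|p\|^2.$$

**Observation 5** *Let $0\le t\le1/\alpha$ and $q=1-\alpha t$. Then*

(a) $\ 2\alpha f(z)\le\|g\|^2-Q$,

(b) $\ \mathrm E_l\big[f(z-tG)\big]\le qf(z)-\dfrac t2\Big[(q-\omega\sigma^2t)\|g\|^2+(1-\omega t)Q\Big]$.

Part (a) is an instance of the interpolation inequality of Taylor et al. (2017). The weights $q$ and $1-q$ used for (b) correspond to two of the multipliers of de Klerk et al. (2017).

*Proof* (a) Convexity and (8) give

$$h(z)+p^T(p/M-z)\le h(p/M)\le\frac{\|p\|^2}{2M},$$

that is, $h(z)\le p^Tz-\|p\|^2/(2M)$. Since $g=p+\alpha z$, it follows that

$$2\alpha f(z)\le\alpha^2\|z\|^2+2\alpha p^Tz-\frac\alpha M\|p\|^2=\|g\|^2-\|p\|^2-\frac\alpha M\|p\|^2=\|g\|^2-Q.$$

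(b) Let $w=z-p/M$. Applying (8) at $z$ with the increment $v-p/M$, we get

$$h(w+v)\le h(z)-\frac{\|p\|^2}{2M}+\frac M2\|v\|^2\qquad(v\in\mathbb R^n).$$

As $0\le q\le1$, convexity and (8) yield

$$h(qw+v)\le q\,h(w+v)+(1-q)\,h(v)\le q\,h(z)-\frac{q\|p\|^2}{2M}+\frac M2\|v\|^2.$$

Take $v=(1-\omega t)p/M$. Then $qw+v=qz-tp=z-tg$, and hence

$$h(z-tg)\le q\,h(z)+\frac{(1-\omega t)^2-q}{2M}\|p\|^2. \tag{9}$$

For the quadratic part, the identity $2\alpha z^Tg=\alpha^2\|z\|^2+\|g\|^2-\|p\|^2$ gives

$$\frac\alpha2\|z-tg\|^2=q\,\frac\alpha2\|z\|^2-\frac{tq}2\|g\|^2+\frac t2\|p\|^2. \tag{10}$$

We add (9) and (10). Since $(1-\omega t)^2-q+tM=-\omega t(1-\omega t)$, the result is

$$f(z-tg)\le qf(z)-\frac t2\Big[q\|g\|^2+(1-\omega t)Q\Big].$$

Finally, apply the upper bound in (2) at the point $z-tg$ with $v=-t(G-g)$. By (3),

$$\mathrm E_l\big[f(z-tG)\big]\le f(z-tg)+\frac\omega2t^2\sigma^2\|g\|^2,$$

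and (b) follows. □

### 3.2 Convergence

*Proof of the estimate in Theorem 4* It suffices to find $t\in[0,1/\alpha]$ such that $\mathrm E_l[f(z-tG)]\le(1-\eta)f(z)$. The line search does at least as well as this step, and we can then iterate as in Theorem 3.

If $\sigma^2\ge1-\alpha/\omega$, take $t=1/(\alpha+\omega\sigma^2)\le1/\omega$. Then $q-\omega\sigma^2t=0$ and $1-\omega t\ge0$. Observation 5(b) gives the bound $qf(z)=(1-\eta)f(z)$.

If $\sigma^2\le1-\alpha/\omega$, take $t=2/(\alpha+\omega+\omega\sigma^2)$, which lies in $[1/\omega,1/\alpha]$. Then $q-\omega\sigma^2t=\omega t-1\ge0$. The bracket in Observation 5(b) equals $(\omega t-1)(\|g\|^2-Q)$, which is at least $2\alpha(\omega t-1)f(z)$ by (a). Therefore

$$\mathrm E_l\big[f(z-tG)\big]\le\big(q-\alpha t(\omega t-1)\big)f(z)=(1-\alpha\omega t^2)f(z)=(1-\eta)f(z).\qquad\square$$

### 3.3 A worst-case instance

We add a noisy coordinate to the classical quadratic example for steepest descent (Example 1.3 in de Klerk et al. 2017). The case $\alpha=\omega$ is allowed here.

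**Example 6** Let $n\ge3$ and $f(z)=\frac12z^THz$ with $H=\operatorname{diag}(\alpha,\omega,\ldots,\omega)$. At a point with gradient $g$, let $G=g\pm\sigma\|g\|e_3$, where $e_3$ is the third unit vector and the sign is decided by a fresh fair coin. Then (3) holds.

Given $a\in[\alpha,\omega]$, choose $\lambda\in[0,1]$ with $a=\lambda\alpha+(1-\lambda)\omega$. Start from the point $z^0$ whose gradient is $g=(\sqrt\lambda,\sqrt{1-\lambda},0,\ldots,0)$. For either sign,

$$f(z^0)=\frac12g^TH^{-1}g=\frac{\alpha+\omega-a}{2\alpha\omega},\qquad f(z^0)-f(z^1)=\frac{(g^TG)^2}{2\,G^THG}=\frac1{2(a+\omega\sigma^2)}.$$

Thus the first step removes exactly the fraction

$$\frac{\alpha\omega}{(a+\omega\sigma^2)(\alpha+\omega-a)} \tag{11}$$

of the gap. Take $a=\alpha$ in the first case of (7), and $a=(\alpha+\omega-\omega\sigma^2)/2\in[\alpha,\omega]$ in the second. In both cases (11) equals $\eta$, which completes the proof of Theorem 4.

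**Remark 7** The two factors in the denominator of (11) are at most $\omega(\sigma^2+1)$ and $\omega$, respectively. Replacing them by these bounds gives $\theta$. The first bound is attained only at $a=\omega$ and the second only at $a=\alpha$, so $\theta<\eta$ whenever $\alpha<\omega$. On the other hand, (7) gives $\eta\le2\theta$ in the first case and $\eta\le4\theta$ in the second.

## 4 Conclusion and discussion

The convergence theorem of Fábián et al. (2019) follows, with its original hypotheses and constant, from the single chain (5). The simplification over the standard argument is small. It removes two auxiliary inequalities by a suitable choice of the trial step.

The constant $\theta$ is within a factor of four of the constant $\eta$, which is best possible for $n\ge3$. Optimality here concerns a bound of the form (4) that holds for every $j$, and it is established at $j=1$. We do not determine the asymptotic rate of a long sequence of exact line searches, which may be better.

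Both theorems need Assumption 1 on all of $\mathbb R^n$. As Fábián et al. (2019) point out, the negative logarithm of a normal distribution function does not satisfy this requirement globally. Their adaptation to such functions, and their Newton-like scheme for a difficult constraint, are outside the scope of this paper.
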